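# Data integration without design weights for a large nonprobability sample: the minimax price under Poisson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional likelihood estimation of the propensity score of a nonprobability sample uses each volunteer's probability of entering the reference survey. These probabilities are seldom available. We determine what is lost without them, assuming a correct logistic propensity model, bounded variables, independent volunteering and identified overlap. The reference inclusion probabilities are an unknown function of unit profiles, and they may be arbitrarily small or zero. Suppose the superlevel sets of this function lie in a known family of Vapnik–Chervonenkis dimension $V$, with $V\log n=o(\sqrt n)$ for a reference sample of order $n$. We then construct an estimator that is asymptotically equivalent to the conditional likelihood estimator, under designs that include stratified and certain multistage samples. The growth condition cannot be weakened. For a Poisson reference sample and a much larger nonprobability sample, we find the exact asymptotic minimax inflation of variance for every class of inclusion probability functions recorded to finite precision. It equals $(1+\Gamma)^2/(4\Gamma)$, where $\Gamma$ is the supremum of the ratios at which the class shatters arbitrarily large sets.

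**Keywords:** survey sampling, data integration, conditional likelihood, design weights, minimax efficiency, nonprobability samples

## 1 Introduction

Nonprobability samples supply outcome data cheaply and in quantity, but their members select themselves. A common remedy is to pair such a sample with a probability sample from the same population, fit a propensity score model to the shared covariates, and weight the volunteers by their inverse fitted scores. Elliott and Valliant (2017) and Wu (2022) review this literature.

We consider the case in which the study variable is recorded only for the volunteers. There are two main ways to fit the propensity model. The pseudo-likelihood of Chen, Li and Wu (2020) needs design weights only in the probability sample. However, it estimates a sum over the whole population, so it suffers when some inclusion probabilities are small. The conditional likelihood models sample membership within the pooled sample and avoids this difficulty (Kim and Kwon, 2024; Beaumont et al., 2024; see also Savitsky et al., 2023). In exchange, it needs the reference inclusion probability of every volunteer.

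Leedy and Kim (2026) develop inference for the population mean from the conditional likelihood, and name this requirement as the first limitation of their method. They suggest imputing the missing probabilities as in Pfeffermann and Sverchkov (1999). Savitsky et al. (2023) also model them. This raises a basic question: when can the performance of the conditional likelihood be recovered without these probabilities, and how much must be lost otherwise?

The closest theory is that of Morikawa and Kim (2026). They derive a semiparametric efficiency bound when design probabilities are seen only in the probability sample and have an unrestricted conditional law. They assume positivity, covariates for the whole frame, and an outcome recorded in both samples. Such a bound does not measure the value of partial knowledge about the form of the design. That requires a uniform analysis, because pointwise and uniform efficiency can differ when a nuisance function is irregular (Robins and Ritov, 1997).

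This paper makes three contributions, all under a correct logistic model and the conditions of Section 2. First, we show that nothing is lost asymptotically if the superlevel sets of the inclusion probability function have dimension $V=o(\sqrt n/\log n)$. This holds for a range of complex designs, and the threshold is sharp. Second, we find the exact minimax loss for an arbitrary class of inclusion probability functions. Here the reference sample is Poisson, the nonprobability sample is much larger, and weights have finite precision. The lower bound covers every estimator, and hence every imputation method. Third, in that setting we give an estimator that attains the bound when it is finite, together with valid confidence intervals.

We borrow several tools. The constant $(1+\Gamma)^2/(4\Gamma)$ is that of the Kantorovich inequality, familiar from the study of inexact weights (Tukey, 1948). Shattering at a given scale is studied by Alon et al. (1997), and Lemma S3 is due to Alon et al. (2021). The imputation rule of Section 3 follows work on learning from positive and unlabelled examples (Liu et al., 2002).

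Section 2 gives the setup. Section 3 treats designs for which full recovery is possible, and Section 4 treats general classes. Section 5 discusses limitations. The theorems are proved in the supplementary material at the end.

## 2 Basic Setup

Let $U=\{1,\dots,N\}$ be a fixed population. Unit $i$ has covariates $x_i\in\mathbb R^k$, a profile $z_i$ in an arbitrary set $\mathcal Z$, and an outcome $y_i$. The profile may include $x_i$. The target is $\theta=N^{-1}\sum_{i\in U}y_i$.

Sample A is the reference sample. Sample B consists of volunteers, who participate independently of one another and of Sample A. Units belonging to both samples can be identified. Table 1 lists what is observed.

| Sample | $x,z$ | $y$ | $\pi^{(A)}$ |
|---|---|---|---|
| A | ✓ | | ✓ |
| B | ✓ | ✓ | |

*Table 1. Observed data.*

Let $n\le m$ be the nominal sizes of Samples A and B. Their inclusion probabilities satisfy

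$$
\pi_i^{(A)}=\frac nN\,a_i,\qquad a_i=a(z_i),\qquad
\frac{\pi_i^{(B)}(\phi)}{1-\pi_i^{(B)}(\phi)}=\frac mN\exp(x_i^\top\phi), \tag{1}
$$

where $a:\mathcal Z\to[0,1]$ and $\phi$ are unknown. An estimator is *feasible* if it is a function, possibly randomized, of $N,n,m$ and the observed data.

We first recall the conditional likelihood. Put $S=A\cup B$, $\delta_i=1\{i\in B\}$ and $\lambda=n/m$. Then

$$
p_i(\phi):=\Pr(\delta_i=1\mid i\in S)=\frac{\exp(x_i^\top\phi)}{\exp(x_i^\top\phi)+\lambda a_i}. \tag{2}
$$

The estimator $\hat\phi_{\rm CL}$ maximizes $\sum_{B}\log p_i(\phi)+\sum_{S\setminus B}\log\{1-p_i(\phi)\}$. The weighted estimator of Leedy and Kim (2026) is $\hat\theta_{\rm CL}=\bar y(\hat\phi_{\rm CL})$, where

$$
\bar y(\phi)=\frac{\sum_{i\in B}y_i/\pi_i^{(B)}(\phi)}{\sum_{i\in B}1/\pi_i^{(B)}(\phi)}. \tag{3}
$$

It is not feasible, since it uses $a_i$ for $i\in B$. We omit the argument $\phi$ at the true value and define

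$$
J=\frac1n\sum_{i\in U}\pi_i^{(B)}(1-p_i)x_ix_i^\top,\qquad
G=\frac1N\sum_{i\in U}(1-\pi_i^{(B)})(y_i-\theta)x_i,\qquad
\sigma^2=G^\top J^{-1}G. \tag{4}
$$

Our conditions involve a constant $K$, which no estimator uses.

* **(C1)** $k$, $\|x_i\|$, $\|\phi\|$ and $|y_i|$ are at most $K$, and $n\le m\le N\le n^K$.
* **(C2)** $N^{-1}\sum_{i\in U}a_ix_ix_i^\top\succeq K^{-1}I$.
* **(C3)** $\|G\|\ge K^{-1}$.

Individual $a_i$ may be tiny or zero. Condition (C3) only keeps $\sigma^2$ away from zero. Limits are taken as $n\to\infty$ along arbitrary sequences that satisfy the stated conditions with a fixed $K$, so all conclusions are uniform.

If Sample A is Poisson, (C1)–(C3) hold and $m/n\to\infty$, then Section S3 shows that

$$
\sqrt n(\hat\theta_{\rm CL}-\theta)/\sigma\xrightarrow{d}N(0,1). \tag{5}
$$

## 3 Inverse Probability Weighting with Imputed Design Weights

Let $\hat a_i\in[0,1]$ be imputed values, and let $\hat p_i(\phi)$ be (2) with $\hat a_i$ in place of $a_i$. Direct substitution biases the conditional score by $\sum_S(p_i-\hat p_i)x_i$, which is first order in the imputation error. We instead maximize the concave function

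$$
\ell(\phi)=\sum_{i\in B}\log\hat p_i(\phi)+\sum_{i\in S\setminus B}\frac{\hat a_i}{a_i}\log\{1-\hat p_i(\phi)\}, \tag{6}
$$

omitting units with $\hat a_i=0$. This is a logistic regression with an offset and weights $\omega_i$, where $\omega_i=1$ on $B$ and $\omega_i=\hat a_i/a_i$ on $S\setminus B$. It uses the true $a_i$ only in Sample A. Let $\hat\phi$ be the maximizer, or zero if there is no unique maximizer, and set $\hat\theta=\bar y(\hat\phi)$.

Unbiased estimating equations of this general type appear in Chen, Li and Wu (2020) and Beaumont et al. (2024). The form (6) is convenient because of the following identity.

**Lemma 1.** *Let $a_i>0$ and $r_i=(1-\hat p_i)/(1-p_i)$. Then $r_i$ lies between $1$ and $\hat a_i/a_i$, and*

$$
\omega_i(\delta_i-\hat p_i)=r_i(\delta_i-p_i).
$$

*If $\hat a_i$ is nonrandom, then also $E\{\omega_i\hat p_i(1-\hat p_i)\mid i\in S\}=r_ip_i(1-p_i)$.*

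*Proof.* With $e_i=\exp(x_i^\top\phi)$, we have $r_i=(\hat a_ie_i+\lambda a_i\hat a_i)/(a_ie_i+\lambda a_i\hat a_i)$. This gives the first claim. Both identities follow from $(1-p_i)(\hat a_i/a_i)\hat p_i=p_i(1-\hat p_i)$, by treating $\delta_i=1$ and $\delta_i=0$ separately. ∎

We impute by estimating the superlevel sets $\{a\ge t\}$. For a mesh $\tau>0$, let $\mathcal T=\{\tau,2\tau,\dots\}\cap(0,1]$. Given sets $\hat D_t\subset S$, put

$$
\hat a_i=\max\{t\in\mathcal T:i\in\hat D_t\},\qquad \max\emptyset=0. \tag{7}
$$

Suppose a known family $\mathcal D$ of subsets of $\mathcal Z$ contains every superlevel set of $a$. Among the members of $\mathcal D$ that agree with $\{a\ge t\}$ on Sample A, choose one containing the fewest volunteers. Let $\hat D_t$ be the sampled units whose profiles lie in it.

For this rule, the reference design need only satisfy the following condition.

* **(C4)** For every $W\subset U$ and $f\in\mathbb R^U$,
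$$
\Pr(A\cap W=\emptyset)\le\exp\Big(-K^{-1}\sum_{i\in W}\pi_i^{(A)}\Big),\qquad
\operatorname{Var}\Big(\sum_{i\in A}f_i\Big)\le K\sum_{i\in U}\pi_i^{(A)}f_i^2 .
$$

**Theorem 1.** *Assume (C1), (C2) and (C4). Suppose $\mathcal D$ has Vapnik–Chervonenkis (VC) dimension at most $V$, where $V\ge1$, and contains $\{z:a(z)\ge t\}$ for every $t\in(0,1]$. If $V\log n=o(\sqrt n)$ and $\tau=(V\log n/\sqrt n)^{1/3}$, then*

$$
\hat\phi-\hat\phi_{\rm CL}=o_p(n^{-1/2}),\qquad \hat\theta-\hat\theta_{\rm CL}=o_p(n^{-1/2}).
$$

**Remark 1.** Poisson sampling and stratified simple random sampling satisfy (C4) with $K=1$. Condition (C4) also holds for any design with independent strata and at most $K$ sampled units per stratum, whatever the stages within a stratum. Indeed, stratum $U_h$ then hits $W$ with probability at least $K^{-1}\sum_{W\cap U_h}\pi_i^{(A)}$, and the variance bound follows from Cauchy–Schwarz.

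For example, let the inclusion probability be an unknown monotone function of an unknown linear size measure in $d$ recorded variables. Cut-off sampling is allowed. Then $\mathcal D$ consists of half-spaces and $V=d+1$.

The next result shows that the growth condition in Theorem 1 cannot be weakened, even by its logarithm.

**Theorem 2.** *Let Sample A be Poisson, $m/n\to\infty$ and $\log m=O(\log n)$. For every integer sequence $1\le V\le n^{3/4}$, there are a constant $K$ and classes $\mathcal A_n$ of zero–one functions, whose superlevel sets have VC dimension at most $V$, such that every feasible estimator $T$ satisfies*

$$
\liminf_{n\to\infty}\ \sup\ \Pr\Big(|T-\theta|\ge\frac{V\log n}{40\,n}\Big)\ge\frac12 .
$$

*The supremum is over $a\in\mathcal A_n$ and all populations and $\phi$ satisfying (C1)–(C3). Unless $V\log n=o(\sqrt n)$, no feasible estimator satisfies $T-\hat\theta_{\rm CL}=o_p(n^{-1/2})$ uniformly over this set.*

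## 4 Minimax estimation for a general class of designs

Inclusion probabilities may vary in ways that no sample can reveal, for instance through confidential frame variables. Their superlevel sets can then only be bracketed. Throughout this section, Sample A is Poisson, and

$$
\kappa(\Gamma)=\frac{(1+\Gamma)^2}{4\Gamma},\qquad\kappa(\infty)=\infty .
$$

### 4.1 Definition of the peeled estimator

Now let $\mathcal D$ be a finite family of subsets of $S$, built from $(z_i)_{i\in S}$ without using the membership indicators. We say that $\mathcal D$ *brackets $a$ within a factor* $\Gamma\ge1$ if, for each $t\in\mathcal T$, some $D_t\in\mathcal D$ satisfies

$$
\{i\in S:a_i\ge t\}\subset D_t\subset\{i\in S:a_i\ge t/\Gamma\}. \tag{8}
$$

The argument for Theorem 1 no longer applies, because a smallest set may replace units with intermediate $a_i$ by units that the survey cannot reach. The two kinds of error also have different costs. Imputing too small a value loses information, whereas imputing a positive value to an unreachable unit causes bias. The following rule controls the second error much more tightly than the first.

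1. Place each unit of $S$ in a pilot sample independently with probability $\tau$. Call a pilot unit *revealed* if $\delta_i=0$. Its $a_i$ is then observed.
2. For each $t\in\mathcal T$, call $D\in\mathcal D$ *compatible* if it contains every revealed unit with $a_i\ge t$.
3. Start from $\hat D_t=S$. While some compatible $D$ has $|\hat D_t\setminus D|>\tau^2|S|/\sqrt n$, take the first such $D$ and replace $\hat D_t$ by $\hat D_t\cap D$.
4. Set $\hat a_i=0$ for pilot units and use (7) for the others. Compute $\hat\phi$ from (6) and put $\hat\theta=\bar y(\hat\phi)$.

The rule does not use the value of $\Gamma$.

### 4.2 Asymptotic normality and variance estimation

Define

$$
\hat H=-n^{-1}\nabla^2\ell(\hat\phi),\qquad
\hat\Omega=n^{-1}\sum_{i\in S}\omega_i^2\{\delta_i-\hat p_i(\hat\phi)\}^2x_ix_i^\top ,
$$

and let $\hat\Sigma=\hat H^{-1}\hat\Omega\hat H^{-1}$ and $\hat s^2=\nabla\bar y(\hat\phi)^\top\hat\Sigma\,\nabla\bar y(\hat\phi)$.

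**Theorem 3.** *Let Sample A be Poisson, assume (C1) and (C2), and let $\tau\to0$. Suppose that, with probability tending to one, $\log(n|\mathcal D|)\le\tau^5\sqrt n$ and $\mathcal D$ brackets $a$ within a factor $\Gamma_n$, where $\Gamma_n\to\Gamma<\infty$. Then the peeled estimator satisfies*

$$
\hat\Sigma^{-1/2}\sqrt n(\hat\phi-\phi)\xrightarrow{d}N(0,I),\qquad
\hat\Sigma\preceq\{\kappa(\Gamma)+o_p(1)\}J^{-1}.
$$

*If also (C3) holds and $m/n\to\infty$, then*

$$
\sqrt n(\hat\theta-\theta)/\hat s\xrightarrow{d}N(0,1),\qquad
\hat s^2\le\{\kappa(\Gamma)+o_p(1)\}\sigma^2 .
$$

Under these conditions the usual Wald interval is uniformly valid, although the true design weights may be unbounded.

### 4.3 The exact price of unknown design weights

Fix a class $\mathcal A$ of functions $\mathcal Z\to[0,1]$, which expresses what is known about the design. Call a pair $0<s<t\le1$ *confusable* if there are arbitrarily large finite sets $Z\subset\mathcal Z$ with the following property. For every $Z'\subset Z$, some $a\in\mathcal A$ is at least $t$ on $Z'$ and at most $s$ on $Z\setminus Z'$. Define

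$$
\Gamma(\mathcal A)=\sup\{t/s:(s,t)\text{ is confusable}\},
$$

with $\Gamma(\mathcal A)=1$ if no pair is confusable.

We compare an estimator sequence $T$ with the infeasible benchmark (5) through

$$
\mathcal R(T,\mathcal A)=\sup_{K,M<\infty}\ \limsup_{n\to\infty}\ \sup\ E\min\Big\{\frac{n(T-\theta)^2}{\sigma^2},\,M\Big\}.
$$

The inner supremum is over $a\in\mathcal A$ and all populations and $\phi$ satisfying (C1)–(C3) with constant $K$.

We say that $\mathcal A$ has *finite precision* if, for each $\eta>0$, its members together take only finitely many values above $\eta$. This holds when the values have a fixed number of significant digits.

**Theorem 4.** *Let Sample A be Poisson, $m/n\to\infty$ and $\log m=O(\log n)$. For every class $\mathcal A$ that has finite precision and contains a nonzero function,*

$$
\min_{T\ \mathrm{feasible}}\mathcal R(T,\mathcal A)=\kappa\{\Gamma(\mathcal A)\}.
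$$

*The upper bound does not require finite precision. Given countably many classes with finite $\Gamma$, a single peeled estimator satisfies the upper bound for all of them.*

Under the conditions of Theorem 4 there are three cases.

* If $\Gamma(\mathcal A)=1$, the volunteers' design weights are asymptotically unnecessary.
* If $1<\Gamma(\mathcal A)<\infty$, the root-$n$ rate survives, but every method loses a factor of at least $\kappa\{\Gamma(\mathcal A)\}$ in the worst case.
* If $\Gamma(\mathcal A)=\infty$, no feasible estimator stays within a constant factor of the conditional likelihood estimator.

**Remark 2.** The proof also shows that the minimax value is $1$ when $a$ is known. Thus the whole loss is due to the missing weights. Finite precision excludes classes in which the digits of one observed weight encode the entire function $a$.

### 4.4 Unrecorded design variables

Let $z=(u,j)$, where $u\in\mathbb R^d$ is recorded, $d$ is fixed, and $j\in\mathbb N$ is a record number. For $R\ge1$, let $\mathcal A_R$ consist of all functions

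$$
a(u,j)=F(\beta^\top u)\,b(j),
$$

with $F:\mathbb R\to[0,1]$ monotone, $\beta\in\mathbb R^d$, and $b:\mathbb N\to[1/R,1]$ arbitrary. The factor $b$ represents the effect of unrecorded design variables.

**Corollary 1.** *Under the sampling assumptions of Theorem 4, the minimax value for $\mathcal A_R$ is $(1+R)^2/(4R)$.*

*Proof.* The half-spaces $\{F(\beta^\top u)\ge t\}$ satisfy (8) with $\Gamma=R$. Let $\mathcal D$ consist of all traces of half-spaces on $S$, so that $\log|\mathcal D|=O(\log n)$. Theorem 3 with $\tau=1/\log n$ gives the upper bound. The subclass with $F\equiv1$ and $b(j)\in\{1/R,1\}$ has finite precision and $\Gamma=R$, so Theorem 4 gives the lower bound. ∎

Unrecorded factors of $2$, $4$ and $10$ inflate the worst-case variance by about $1.13$, $1.56$ and $3.03$. Variation through $F(\beta^\top u)$ adds nothing to this loss, however extreme it is.

## 5 Conclusion

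For a logistic propensity model, we have identified when the conditional likelihood can be matched without design weights for the volunteers. Under Poisson reference sampling, with a much larger nonprobability sample and weights of finite precision, the unavoidable loss is an explicit function of one combinatorial quantity.

The results have three limitations. First, they assume a correct propensity model and independent volunteering. Second, the exact constant is a worst-case value, and a particular population may lose less. Third, searching the family $\mathcal D$ can be computationally expensive, and we have not studied finite-sample performance.

Two problems remain open. One is the exact constant for fixed-size and clustered designs, whose covariance structure changes the benchmark. The other is the constant for the mean when the two samples have comparable sizes. In that case Theorem 3 bounds the loss only for $\phi$.

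## Supplementary material

### S1 Preliminaries

Positive constants $c,C$ depend only on $K$, and in Section S3 also on $\Gamma$. By (1), (2) and (C1),

$$
\pi_i^{(B)}\asymp\frac mN,\qquad 1-p_i\asymp\lambda a_i,\qquad 1-\hat p_i\le C\lambda,\qquad
\pi_i^{(B)}(1-p_i)=\pi_i^{(A)}(1-\pi_i^{(B)})p_i . \tag{S1}
$$

Hence $|S|=O_p(m)$, and (C2) gives $cI\preceq J\preceq CI$. At the true $\phi$, write

$$
\xi_i=\omega_i(\delta_i-\hat p_i),\qquad
\Psi=n^{-1/2}\sum_S\xi_ix_i,\qquad
H=n^{-1}\sum_S\omega_i\hat p_i(1-\hat p_i)x_ix_i^\top .
$$

These give the normalized score and negative Hessian of (6).

**Lemma S1.** *Suppose $\Psi=O_p(1)$, and $cI\preceq H\preceq CI$ with probability tending to one. Then*

$$
\sqrt n(\hat\phi-\phi)=H^{-1}\Psi+o_p(1),\qquad
\hat\theta=\bar y(\phi)-G^\top(\hat\phi-\phi)+o_p(n^{-1/2}).
$$

*Moreover, $\bar y(\phi)-\theta=O_p(m^{-1/2})$ and $\nabla\bar y(\hat\phi)=-G+o_p(1)$.*

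*Proof.* Moving $\phi$ by $u/\sqrt n$ multiplies each $\hat p_i$ and $1-\hat p_i$ by a factor between $e^{-K\|u\|/\sqrt n}$ and $e^{K\|u\|/\sqrt n}$. Therefore

$$
\ell(\phi+u/\sqrt n)-\ell(\phi)=u^\top\Psi-\tfrac12u^\top Hu+o_p(1)
$$

uniformly on bounded sets. Concavity gives the first expansion.

The gradient of (3) is

$$
\nabla\bar y(\phi)=-\frac{\sum_B(1-\pi_i^{(B)})\{y_i-\bar y(\phi)\}x_i/\pi_i^{(B)}}{\sum_B1/\pi_i^{(B)}}.
$$

Horvitz–Thompson means of bounded variables over $B$ have variance $O(1/m)$. Thus $\bar y(\phi)-\theta$ and $\nabla\bar y(\phi)+G$ are $O_p(m^{-1/2})$. The second derivatives of $\bar y$ are bounded, being combinations of weighted averages of bounded variables. Taylor's theorem completes the proof. ∎

### S2 Proof of Theorem 1

*Step 1: few volunteers are imputed incorrectly.* Put $\bar a_i=\tau\lfloor a_i/\tau\rfloor$ and $L=V\log(N+1)+2\log n$. Then $L=O(\tau^3\sqrt n)$. By Sauer's lemma, $\mathcal D$ has at most $(N+1)^V$ traces on the population. So there are at most $(N+1)^V/\tau\le e^L/n$ sets of the form

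$$
W=\{i\in U:a_i\ge t,\ z_i\notin D\},\qquad t\in\mathcal T,\ D\in\mathcal D .
$$

If $|W|\ge KLN/(\tau n)$, then (C4) shows that Sample A misses $W$ with probability at most $e^{-L}$. Otherwise $|B\cap W|$ has mean $\mu\le CLm/(\tau n)$. Since $Ee^{|B\cap W|}\le e^{2\mu}$, this count exceeds $2\mu+L$ with probability at most $e^{-L}$.

Hence, with probability at least $1-1/n$, every such $W$ missed by Sample A contains at most $CLm/(\tau n)$ volunteers. In particular, $\hat D_t$ wrongly excludes at most that many volunteers. The true superlevel set was a candidate, so by minimality $\hat D_t$ wrongly includes no more volunteers than it wrongly excludes.

On Sample A we have $\hat a_i=\bar a_i$. Thus $\hat a_i\ne\bar a_i$ for at most $CLm/(\tau^2n)$ units, all volunteers. By (S1), each contributes at most $C\lambda$ to $\sqrt n\Psi$ and to $nH$ under either imputation. Replacing $\hat a$ by $\bar a$ therefore changes $\Psi$ and $H$ by $O\{L/(\tau^2\sqrt n)\}=O(\tau)$.

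*Step 2: rounding is harmless.* For nonrandom $f_i,h_i$, conditioning on $B$ and using (C4) gives

$$
\operatorname{Var}\Big(\sum_Bh_i+\sum_{A\setminus B}f_i\Big)
\le K\sum_U\pi_i^{(A)}f_i^2+\sum_U\pi_i^{(B)}(h_i-\pi_i^{(A)}f_i)^2 . \tag{S2}
$$

Use the nonrandom imputation $\bar a$. Units with $a_i=0$ contribute nothing. For the others, Lemma 1 gives $0\le1-r_i\le\min(1,\tau/a_i)$.

The conditional likelihood score $\Psi_{\rm CL}=n^{-1/2}\sum_S(\delta_i-p_i)x_i$ has mean zero and bounded variance, by (S1) and (S2). Likewise,

$$
\Psi_{\rm CL}-\Psi=n^{-1/2}\sum_S(1-r_i)(\delta_i-p_i)x_i
$$

has mean zero, and each coordinate has variance at most $Cn^{-1}\sum_U\pi_i^{(A)}(1-r_i)^2\le C\tau$.

By Lemma 1, $EH=n^{-1}\sum_Ur_i\pi_i^{(B)}(1-p_i)x_ix_i^\top=J+O(\tau)$. By (S2), the entries of $H$ have variance $O(1/n)$. The same statements hold for the conditional likelihood, where $r_i=1$. Applying Lemma S1 to both estimators proves the theorem. ∎

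### S3 Proof of Theorem 3 and of (5)

Given $S$, the $\delta_i$ are independent Bernoulli variables with means $p_i$. We work on the event that the hypotheses on $\mathcal D$ hold, which depends only on $S$.

*Step 1: imputation errors.* Let $S^*=\{i\in S:\hat a_i>\Gamma_na_i\}$. The set $D_t$ in (8) is compatible, so $|\hat D_t\setminus D_t|\le\tau^2|S|/\sqrt n$ when the rule stops. Each $i\in S^*$ belongs to $\hat D_t\setminus D_t$ for $t=\hat a_i$. Hence

$$
|S^*|\le\tau|S|/\sqrt n. \tag{S3}
$$

Put $L=\tau^5\sqrt n$. Since $1/\tau\le n^{1/10}$ for $n\ge3$, there are at most $e^Ln^{-9/10}$ pairs $(t,D)$. Given $S$, units with $a_i\ge\tau$ are revealed independently, each with probability at least $c\tau^2\lambda$. A union bound shows that, with probability at least $1-n^{-9/10}$, every $D$ compatible at level $t$ omits at most $L/(c\tau^2\lambda)$ units with $a_i\ge t$.

At each level the rule makes at most $\sqrt n/\tau^2$ intersections. So $\hat D_t$ omits at most

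$$
\frac{\sqrt n}{\tau^2}\cdot\frac{L}{c\tau^2\lambda}=\frac{\tau m}{c}
$$

units with $a_i\ge t$. A unit outside the pilot satisfies

$$
(a_i-\hat a_i)_+\le\tau+\tau\,\#\{t\in\mathcal T:t\le a_i,\ i\notin\hat D_t\}.
$$

The pilot has $O_p(\tau m)$ units. Summing over $S$ gives

$$
\sum_S(a_i-\hat a_i)_+=O_p(\tau m). \tag{S4}
$$

*Step 2: linearization.* Let $\mathcal F$ be generated by $S$, the pilot and the $\delta_i$ of pilot units. The $\hat a_i$ and $S^*$ are $\mathcal F$-measurable. The remaining $\delta_i$ are conditionally independent with means $p_i$, and pilot units contribute nothing to (6).

For every unit, including those with $a_i=0$,

$$
E(|\xi_i|\mid\mathcal F)\le2(1-\hat p_i)\le C\lambda .
$$

By (S3), $\sum_{S^*}|\xi_i|=O_p(\tau\sqrt n)$. Also $\omega_i\hat p_i(1-\hat p_i)\le|\xi_i|$ and $\sum_{S^*}\xi_i^2\le(\sum_{S^*}|\xi_i|)^2$. Thus $S^*$ contributes $o_p(1)$ to $\Psi$, to $H$ and to $n^{-1}\sum_S\xi_i^2x_ix_i^\top$.

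Set $r_i^\circ=r_i$ if $i\notin S^*$ and $a_i>0$, and $r_i^\circ=0$ otherwise. Units outside $S^*$ with $a_i=0$ have $\hat a_i=0$. By Lemma 1, $0\le r_i^\circ\le\Gamma_n$ and

$$
\Psi=n^{-1/2}\sum_Sr_i^\circ(\delta_i-p_i)x_i+o_p(1). \tag{S5}
$$

Write $w_i=p_i(1-p_i)$ and $\bar r_i=\max(r_i^\circ,1)$. By Lemma 1, (S1), (S3) and (S4),

$$
n^{-1}\sum_Sw_i(\bar r_i-r_i^\circ)\le\frac Cm\Big\{|S^*|+\sum_S(a_i-\hat a_i)_+\Big\}=o_p(1). \tag{S6}
$$

For $j=0,1,2$, define $J_j=n^{-1}\sum_Sw_i\bar r_i^{\,j}x_ix_i^\top$. The matrix $J_0$ has mean $J$, and its entries have variance $O(1/m)$. Since $1\le\bar r_i\le\Gamma_n$, all three matrices have eigenvalues in $[c,C]$ with probability tending to one.

Outside $S^*$, the variables $\omega_i\hat p_i(1-\hat p_i)$ and $\xi_i^2$ are nonnegative and bounded. Their conditional means are $w_ir_i^\circ$ and $w_i(r_i^\circ)^2$, which sum to $O_p(n)$. Chebyshev's inequality and (S6) give

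$$
H=J_1+o_p(1),\qquad n^{-1}\sum_S\xi_i^2x_ix_i^\top=J_2+o_p(1).
$$

The normalized sum in (S5) has conditionally independent, centred terms of size $O(n^{-1/2})$, and conditional covariance $J_2+o_p(1)$. By the Berry–Esseen theorem, it is asymptotically normal in every $\mathcal F$-measurable direction.

Lemma S1 now applies. Evaluating the summands of $\hat H$ and $\hat\Omega$ at $\hat\phi$ changes them by factors that are uniformly $1+o_p(1)$. Therefore $\hat\Sigma=J_1^{-1}J_2J_1^{-1}+o_p(1)$, which proves the normal limit for $\hat\phi$. If $m/n\to\infty$, Lemma S1 also gives

$$
\sqrt n(\hat\theta-\theta)=-G^\top J_1^{-1}\Psi+o_p(1),\qquad
\hat s^2=G^\top\hat\Sigma G+o_p(1).
$$

With (C3), this proves the normal limit for $\hat\theta$. Taking $\hat a=a$ and no pilot in this step proves (5).

*Step 3: comparison of variances.* The inequality $(\bar r_i-1)(\Gamma_n-\bar r_i)\ge0$ implies $J_2\preceq(1+\Gamma_n)J_1-\Gamma_nJ_0$. For any vector $h$, put $u=J_1^{-1}h$. Then

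$$
h^\top J_1^{-1}J_2J_1^{-1}h\le(1+\Gamma_n)u^\top h-\Gamma_nu^\top J_0u\le\kappa(\Gamma_n)\,h^\top J_0^{-1}h,
$$

where the last step maximizes the quadratic over $u$. Since $J_0=J+o_p(1)$, both variance bounds follow. ∎

### S4 Populations used for the lower bounds

Fix $|\vartheta|\le1/4$, a function $a$, and finitely supported laws $\nu_+,\nu_-$ on $\mathcal Z$. Take $N=m^3$ and generate the units independently as follows. Draw $g_i=\pm1$ with probabilities $(1\pm\vartheta)/2$, draw $z_i\sim\nu_{g_i}$, and set $x_i=(1,g_i)^\top$ and $y_i=g_i$. Choose $\phi$ so that $\exp(x_i^\top\phi)=1/(1+g_i\vartheta)$.

Condition (C1) holds for large $K$, and $\theta=\vartheta+O_p(m^{-3/2})$. Suppose that $\vartheta\to0$, $m/n\to\infty$, and $\int a\,d\nu_g\to\alpha>0$ for both $g$. Then (4) and (S1) give, in probability,

$$
N^{-1}\sum_Ua_ix_ix_i^\top\to\alpha I,\qquad G\to(0,1)^\top,\qquad\sigma^2\to1/\alpha . \tag{S7}
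$$

So (C2) and (C3) hold with probability tending to one for large $K$. For a bounded loss, the worst-case risk is therefore at least the risk averaged over these populations, up to $o(1)$.

**Lemma S2.** *After averaging over the population, the observed records are within total variation distance $O(1/m)$ of two independent Poisson processes. In group $g$, their intensities are*

$$
\tfrac m2\,\nu_g(dz)\ \text{ for Sample B},\qquad
\tfrac n2(1+g\vartheta)\,a(z)\,\nu_g(dz)\ \text{ for Sample A},
$$

*and the points of Sample A carry the marks $a(z)$. The bound is uniform in $\vartheta$, $a$ and $\nu_\pm$.*

*Proof.* Each unit independently yields a record with probability $O(m/N)$. Coupling its Bernoulli count with a Poisson count of the same mean costs $O(m^2/N^2)$. Removing records in $A\cap B$, and replacing the remaining intensities by those displayed, changes the mean measure by $O(m^2/N)$. The total cost is $O(m^2/N)=O(1/m)$. ∎

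By exchangeability, the indices $i$ attached to the records amount to independent randomization. The Poisson process for Sample B depends on neither $\vartheta$ nor $a$.

### S5 Proof of Theorem 2

Choose a prime $q$ between $8n/(V\log n)$ and $16n/(V\log n)$. For large $n$, we have $q\ge n^{1/5}$. Let $\mathcal Z=\{\pm1\}\times\mathbb F_q^V\times\mathbb F_q$, where $\mathbb F_q$ is the field with $q$ elements. Let $\nu_g$ be uniform on the points with first coordinate $g$.

For $g=\pm1$ and $\beta\in\mathbb F_q^V$, let $a_{g,\beta}$ equal zero on $\{(g,u,v):v=\beta^\top u\}$ and one elsewhere. These functions form $\mathcal A_n$.

*The dimension.* Suppose the zero sets shatter $l\ge2$ points. One zero set, indexed by $(g,\beta)$, contains them all, so the points have the form $(g,u_j,v_j)$. For each $j$, another zero set, indexed by $(g,\beta_j)$, contains all but the $j$th. Then $(\beta_j-\beta)^\top u_i$ is nonzero exactly when $i=j$. Hence the $u_j$ are linearly independent and $l\le V$. Taking complements preserves VC dimension.

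*Two indistinguishable mixtures.* Put $\vartheta_0=1/(2q-1)$, so that $(1+\vartheta_0)(1-1/q)=1-\vartheta_0$. For $g=\pm1$, let $P_g$ be the law in Section S4 with $\vartheta=g\vartheta_0$, $a=a_{g,\beta}$ and $\beta$ uniform.

In the Poisson model, each group has $\mu=n(1-\vartheta_0)/2$ expected points in Sample A under either law, all marked one. Let $P_0$ have these same expected counts, with profiles drawn from $\nu_+$ and $\nu_-$. Given $\beta$, the likelihood ratio with respect to $P_0$ is

$$
\Lambda_\beta=\prod\frac{1\{v\ne\beta^\top u\}}{1-1/q},
$$

where the product is over the points of Sample A in group $g$.

For $\beta\ne\beta'$, the pair $(v-\beta^\top u,\ v-\beta'^\top u)$ is uniform on $\mathbb F_q^2$. Thus $E_0\Lambda_\beta\Lambda_{\beta'}=1$, while $E_0\Lambda_\beta^2=e^{\mu/(q-1)}\le e^{n/q}$. The chi-squared divergence of the mixture from $P_0$ is therefore at most

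$$
q^{-V}e^{n/q}\le\exp\{(\tfrac18-\tfrac15)V\log n\}\to0 .
$$

By Lemma S2, every feasible $T$ satisfies

$$
P_+(T>0)-P_-(T>0)\to0. \tag{S8}
$$

We have $\vartheta_0\ge V\log n/(32n)$, and $\theta=g\vartheta_0+o_p(1/n)$ under $P_g$. By (S8), the two probabilities of a sign error sum to $1+o(1)$. This proves the first assertion.

For the second, pass to a subsequence on which $\sqrt n\vartheta_0\ge c>0$. If $T-\hat\theta_{\rm CL}=o_p(n^{-1/2})$ uniformly, then (5) and (S7) give

$$
P_+(T>0)\ge\Phi(c)-o(1),\qquad P_-(T>0)\le\Phi(-c)+o(1),
$$

where $\Phi$ is the standard normal distribution function. This contradicts (S8). ∎

### S6 Proof of Theorem 4

A *partial labelling* of a finite set assigns $0$, $1$ or no label to each point. A family of partial labellings *shatters* a subset if it realizes every zero–one pattern there. A *completion* of a partial labelling is a set containing all its ones and none of its zeros. We include the proof of the following result of Alon et al. (2021).

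**Lemma S3.** *Suppose a family of partial labellings of $Q$ points shatters no set of size greater than $v$. Then some collection of at most $(Q+1)^{v\log_2(Q+1)}$ sets contains a completion of each member.*

*Proof.* For a family $\mathcal H$, let $s(\mathcal H)$ count its shattered sets. This count is at least one for a nonempty family, and initially at most $(Q+1)^v$.

Let $\mathcal H_0$ and $\mathcal H_1$ be the members that label a given point $0$ and $1$. Then $s(\mathcal H_0)+s(\mathcal H_1)\le s(\mathcal H)$. Indeed, a set shattered by either subfamily excludes that point. If both shatter it, then $\mathcal H$ also shatters it with the point added.

To complete a member, visit the points in a fixed order while maintaining a current family. At each point, the default label is the one whose subfamily has the larger count, with ties resolved as $0$. If the member has the opposite label, record the point, output that label, and pass to its subfamily. Otherwise output the default and keep the current family.

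Each recorded point at least halves the count, so at most $v\log_2(Q+1)$ points are recorded. The recorded points determine the output, which gives the bound. ∎

*Upper bound.* Let $\Gamma=\Gamma(\mathcal A)<\infty$. For an integer $j$, put $\tau=1/j$ and $\Gamma'=\Gamma+1/j$. For $t\in\mathcal T$ and $a\in\mathcal A$, label $i\in S$ by $1$ if $a(z_i)\ge t$, and by $0$ if $a(z_i)\le t/\Gamma'$.

None of the pairs $(t/\Gamma',t)$ is confusable. So, at each level, these labellings shatter no set larger than some finite $v_j$ that depends only on $\mathcal A$ and $j$. Let $\mathcal D$ be the union over $t$ of the collections from Lemma S3. It brackets every $a\in\mathcal A$ within the factor $\Gamma'$.

Let $j\to\infty$ so slowly that $j$ and $v_j$ are eventually at most $\log n$. Since $|S|\le n^K$, we obtain $\log(n|\mathcal D|)=O(\log^3n)=o(\tau^5\sqrt n)$. Theorem 3 then gives $\mathcal R(\hat\theta,\mathcal A)\le\kappa(\Gamma)$.

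For countably many classes, take the union of the families for the first $j$ classes, and let $v_j$ be the largest of their bounds. The same argument applies to each class.

*Lower bound, Step 1: reduction to two values.* Let $(s_0,t_0)$ be confusable, and fix $0<\eta<s_0$. Call each value of $\mathcal A$ in $[t_0,1]$ a high symbol. Call each value in $(\eta,s_0]$ a low symbol, and treat the interval $[0,\eta]$ as one further low symbol. By finite precision, there are finitely many symbols.

A low symbol $l$ and a high symbol $h$ define partial labellings, with label $0$ at symbol $l$ and label $1$ at symbol $h$. We claim that, for some pair, these shatter arbitrarily large sets.

Suppose not. Take $Q$ points witnessing the confusability of $(s_0,t_0)$, and apply Lemma S3 to every pair. If a function realizes one of the $2^Q$ low–high patterns and has completions $D_{lh}$, its high points are exactly $\bigcup_h\bigcap_lD_{lh}$. Hence $2^Q\le\exp\{O(\log^2Q)\}$, which fails for large $Q$. This proves the claim.

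Since there are finitely many high symbols, one of two cases holds.

* (i) There are values $0<s\le s_0$ and $t\ge t_0$ such that $\mathcal A$ realizes all $\{s,t\}$-valued patterns on arbitrarily large sets.
* (ii) There is a value $t\ge t_0$ for which the same holds with low values in $[0,\eta]$, for every $\eta>0$.

In case (ii), take $\eta=n^{-2}$ and put $s=0$. Replacing the low values by zero changes the Poisson model of Lemma S2 by $O(1/n)$ in total variation.

*Step 2: a least favourable mixture.* Take a shattered set of $2N^3$ points, split it into equal halves, and let $\nu_+$ and $\nu_-$ be uniform on the halves. Put

$$
c_t=\frac{2s}{s+t},\qquad c_s=\frac{2t}{s+t}.
$$

Independently declare each point of half $g$ high or low, with respective probabilities

$$
\frac{1+g\vartheta c_t}{2(1+g\vartheta)}\qquad\text{and}\qquad\frac{1+g\vartheta c_s}{2(1+g\vartheta)} .
$$

Choose $a\in\mathcal A$ realizing this pattern, and generate the population as in Section S4. Take $\vartheta=u/\sqrt n$ for fixed $u$. By (S7), $\sigma^2\to2/(s+t)$ in probability.

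In the Poisson model, Sample A can be generated by drawing candidates with intensity $\frac n2(1+g\vartheta)\nu_g$ and keeping each with probability $a(z)$. With probability tending to one, the candidates have distinct profiles, in which case their high–low labels are independent. Up to $o(1)$ in total variation, the data therefore consist of four independent Poisson counts with means

$$
\frac n4\,t(1+g\vartheta c_t),\qquad\frac n4\,s(1+g\vartheta c_s),\qquad g=\pm1,
$$

together with variables whose conditional law is free of $\vartheta$.

These counts are sums of $n$ independent observations from a smooth one-parameter model. Its Fisher information at $\vartheta=0$ is

$$
\mathcal I=\tfrac12(tc_t^2+sc_s^2)=\frac{2st}{s+t}.
$$

Suppose $s>0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, for every bowl-shaped loss $\rho$,

$$
\sup_{F\ \mathrm{finite}}\ \liminf_n\ \max_{u\in F}E_u\,\rho(\sqrt nT-u)\ge E\rho(\mathcal I^{-1/2}Z),\qquad Z\sim N(0,1).
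$$

Apply it with $\rho(x)=\min\{(s+t)x^2/2,M\}$, use $\theta=\vartheta+o_p(n^{-1/2})$, and let $M\to\infty$. This gives

$$
\mathcal R(T,\mathcal A)\ge\frac{(s+t)^2}{4st}=\kappa(t/s)\ge\kappa(t_0/s_0).
$$

If $s=0$, the law of the counts does not depend on $\vartheta$. Two sufficiently distant values of $u$ then give a truncated risk of at least $M/2-o(1)$. Hence $\mathcal R(T,\mathcal A)=\infty$.

Taking the supremum over confusable pairs proves the lower bound when $\Gamma(\mathcal A)>1$.

Finally, choose any $a\in\mathcal A$ and $z_0$ with $a(z_0)=t>0$, and give every unit the profile $z_0$. The two group counts have Fisher information $t$, and $\sigma^2\to1/t$. The same theorem gives $\mathcal R(T,\mathcal A)\ge1$, even when $a$ is known. This covers $\Gamma(\mathcal A)=1$ and, with (5), proves the first assertion of Remark 2. ∎
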